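\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ucb}{\overline{\mu}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}

\title{Sleeping Combinatorial Bandits, One Arm at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Ghalme, Gujar and Narahari gave logarithmic regret bounds for CS-UCB, an algorithm for combinatorial bandits whose arms are not always available. We give a short proof that treats each arm separately. One lemma counts the rounds in which an arm's index is too low, or is too high while the arm is pulled. One chain of inequalities turns this count into a regret bound, with leading constant $3$ in place of $6$. Their bounded smoothness theorem follows as printed. Their Lipschitz theorem also follows, with two qualifications: we show that its printed form can fail when the gaps are very large or the oracle succeeds with probability below $1/4$.
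\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner repeatedly chooses among arms of unknown quality and sees feedback only on its choice. The upper confidence bound (UCB) method \cite{ACF02} gives each arm an optimistic index and acts as though the indices were the true means.

Two extensions are relevant here. In \emph{sleeping} bandits \cite{KNS10}, the available arms change over time. In \emph{combinatorial} bandits \cite{CWY13}, the learner pulls a set of arms, and the reward may be a nonlinear function of their means. Abhishek, Ghalme, Gujar and Narahari \cite{AGGN21} combined the two and analyzed the resulting algorithm, CS-UCB.

Their proof, like the standard proofs for combinatorial UCB, sorts the rounds according to which arms have been sampled often enough. We ask instead whether each index lies in a fixed window above its mean. This question concerns one arm, and can be answered without reference to the reward, the oracle or the available sets. The complete argument takes less than a page, and its only concentration tool is Hoeffding's inequality.

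Sections \ref{sec:model} and \ref{sec:setting} give the model and the algorithm. Section \ref{sec:analysis} contains the proof and derives the bounds of \cite{AGGN21}. Section \ref{sec:examples} gives the counterexamples. Section \ref{sec:related} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes.

\section{Model and Assumptions}\label{sec:model}

There are $k$ base arms. In round $t$, arm $i$ has a quality $X_{i,t}\in[0,1]$ with mean $\mu_i$. The vectors $(X_{i,t})_{i\in[k]}$ are i.i.d.\ over $t$, and their coordinates may be dependent. Before the qualities are drawn, the learner sees a nonempty set $A_t\subseteq[k]$ and chooses a nonempty \emph{super-arm} $S_t\subseteq A_t$. It earns $R_{S_t}(\mu)$ and observes $X_{i,t}$ for $i\in S_t$. The function $R_S$ depends only on the coordinates in $S$.

The learner has a $(\gamma,\beta)$-oracle, where $\gamma,\beta\in(0,1]$. On input $(A,x)$ the oracle returns a super-arm $S\subseteq A$. With probability at least $\beta$ it \emph{succeeds}, meaning that $R_S(x)\ge\gamma R_{S'}(x)$ for all super-arms $S'\subseteq A$.

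\begin{property}[Monotonicity]\label{p:mono}
If $x\le y$ coordinatewise, then $R_S(x)\le R_S(y)$.
\end{property}
\begin{property}[Lipschitz continuity]\label{p:lip}
For some $C\ge1$, $|R_S(x)-R_S(y)|\le C\max_{i\in S}|x_i-y_i|$.
\end{property}
\begin{property}[Bounded smoothness]\label{p:smooth}
For some strictly increasing $f$, $\max_{i\in S}|x_i-y_i|\le\Lambda$ implies $|R_S(x)-R_S(y)|\le f(\Lambda)$.
\end{property}

Property \ref{p:mono} is assumed throughout. Property \ref{p:lip} is the case $f(x)=Cx$ of Property \ref{p:smooth}.

We spell out two conventions that \cite{AGGN21} uses implicitly. First, rewards are nonnegative when $\beta<1$; otherwise failed oracle calls alone can cause linear regret. Second, since indices can exceed $1$, the properties hold on $[0,\infty)^k$. A reward defined on $[0,1]^k$ extends to this domain by truncating each coordinate at $1$.

\subsection*{Main Results of the Paper}
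\begin{itemize}
\item Theorem \ref{thm:main} is a logarithmic regret bound for all horizons, gaps and oracles. It implies the bounded smoothness theorem \cite[Theorem 4]{AGGN21} as printed.
\item The Lipschitz theorem \cite[Theorem 1]{AGGN21} is false in its printed generality (Section \ref{sec:examples}). Corollary \ref{cor:printed} proves the printed inequality at every horizon when $\beta\ge3/4$ and the gaps are suitably bounded, as they are for rewards in $[0,1]$. It also proves it for every instance with $\beta>1/4$ once the horizon is large. The constant $1/4$ is best possible.
\item Integrating the same count gives Theorem \ref{thm:int}. For bounded Lipschitz rewards, the regret is $O(\log T/\dmin)$ and $O(\sqrt{T\log T})$, with no dependence on the ratio of the largest gap to the smallest.
\end{itemize}

\section{The Setting}\label{sec:setting}

Let $S_t^\star$ maximize $R_S(\mu)$ over super-arms $S\subseteq A_t$. The \emph{sleeping regret} is
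\[
\Reg(T)=\max_{A_1,\dots,A_T}\E\sum_{t=1}^T\bigl(\gamma\beta R_{S_t^\star}(\mu)-R_{S_t}(\mu)\bigr).
\]
In the proofs we fix an arbitrary sequence $A_1,\dots,A_T$, and write $\Reg(T)$ for the expectation.

\subsection*{Notational Setup}
The \emph{gap} of $S$ in $A$ is $\gamma\max_{S'\subseteq A}R_{S'}(\mu)-R_S(\mu)$, and $\Delta_t$ is the gap of $S_t$ in $A_t$. Let $\dmin$ and $\dmax$ be the smallest and largest positive gaps over all pairs $S\subseteq A$, and let $\sigma=\dmax/\dmin$. We assume that some gap is positive, since otherwise Observation \ref{obs:oracle} below gives $\Reg(T)\le0$. Put
\[
b_t=\sqrt{\tfrac32\log t},\qquad \lambda=1+b_T,\qquad L=1+3\log T.
\]

For a fixed arm $i$, list its observed qualities in rounds $1,\dots,T$, followed by $X_{i,T+1},X_{i,T+2},\dots$. Let $Z_n$ be $\sqrt n$ times the difference between the average of the first $n$ entries and $\mu_i$.

\begin{observation}\label{obs:hoeffding}
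For $n\ge1$ and $z\ge0$, both $\Prob(Z_n\ge z)$ and $\Prob(Z_n\le-z)$ are at most $e^{-2z^2}$.
\end{observation}
\begin{proof}
Whether $X_{i,t}$ is listed is decided before it is drawn, so the entries are i.i.d.\ with values in $[0,1]$ and mean $\mu_i$. The claim is then Hoeffding's inequality \cite{Hoe63}.
\end{proof}

\subsection*{CS-UCB}
Let $N_{i,t}$ be the number of pulls of arm $i$ before round $t$, and $\hat\mu_{i,t}$ the average of those observations. The index, as in equation (2) of \cite{AGGN21}, is
\[
\ucb_{i,t}=\hat\mu_{i,t}+b_t/\sqrt{N_{i,t}},
\]
and we set $\ucb_{i,t}=+\infty$ if $N_{i,t}=0$. If $A_t$ contains an arm that has never been pulled, CS-UCB pulls all of $A_t$; we call this an \emph{initial round}. Otherwise it pulls the oracle's answer to $(A_t,\ucb_t)$.

\section{Regret Analysis of CS-UCB}\label{sec:analysis}

Let $B_t$ be the event that round $t$ is initial or that its oracle call succeeds.

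\begin{observation}\label{obs:oracle}
$\Reg(T)\le\E\sum_{t=1}^T\mathbf 1_{B_t}\Delta_t$. In particular, $\Reg(T)\le T\dmax$.
\end{observation}
\begin{proof}
For $\beta=1$ the first claim is an identity. For $\beta<1$, use $\beta\le\Prob(B_t)$ on the nonnegative constant $\gamma R_{S_t^\star}(\mu)$, and use $R_{S_t}(\mu)\ge\mathbf 1_{B_t}R_{S_t}(\mu)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume Properties \ref{p:mono} and \ref{p:smooth}, and let $\delta>0$ satisfy $f(\delta)\le\dmin$. For every $T\ge1$,
\[
\Reg(T)\le k\dmax\Bigl(\frac32+\frac{1+3\log T}{\delta^2}\Bigr).
\]
Under Property \ref{p:lip}, the choice $\delta=\dmin/C$ gives
\begin{equation}\label{eq:lip}
\Reg(T)\le\frac32k\dmax+\frac{k\sigma C^2(1+3\log T)}{\dmin}.
\end{equation}
\end{theorem}

\begin{proof}
For any $\delta>0$, say that arm $i$ \emph{misses} in round $t$ if
\[
\ucb_{i,t}<\mu_i\quad\text{(a low miss)},\qquad\text{or}\qquad
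i\in S_t\ \text{ and }\ \ucb_{i,t}\ge\mu_i+\delta\quad\text{(a high miss)}.
\]

\begin{lemma}\label{lem:arm}
Under any pulling rule, the expected number of rounds $t\le T$ in which a given arm misses is at most $3/2+L/\delta^2$.
\end{lemma}
\begin{proof}[Proof of the lemma]
If $N_{i,t}=n\ge1$, then $\ucb_{i,t}-\mu_i=(Z_n+b_t)/\sqrt n$. A low miss in round $t$ therefore requires $Z_n<-b_t$ for some $1\le n<t$. By Observation \ref{obs:hoeffding}, the expected number of low misses is at most
\[
\sum_{t\ge2}\frac{t-1}{t^3}\le\sum_{t\ge2}\frac1{t(t+1)}=\frac12.
\]
Every high miss is a pull, so at most one occurs at each value $n$ of $N_{i,t}$. For $n\ge1$ it requires $\delta\sqrt n\le Z_n+b_T$, and hence $n\delta^2\le2\max(Z_n,0)^2+3\log T$. By Observation \ref{obs:hoeffding}, this has probability at most $\min\{1,T^3e^{-n\delta^2}\}$. Allowing one miss for $n=0$, the expected number of high misses is at most
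\[
1+\int_0^\infty\min\{1,T^3e^{-x\delta^2}\}\,dx=1+\frac{1+3\log T}{\delta^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Combining the arms.}
Suppose that $B_t$ holds and no arm misses in round $t$. The round is not initial, because a first pull is a high miss. Monotonicity, the oracle's success and smoothness give, in that order,
\[
\gamma R_{S_t^\star}(\mu)\le\gamma R_{S_t^\star}(\ucb_t)\le R_{S_t}(\ucb_t)<R_{S_t}(\mu)+f(\delta).
\]
The last step uses $0\le\ucb_{i,t}-\mu_i<\delta$ on $S_t$ and the strict increase of $f$. Thus $\Delta_t<f(\delta)$. Summing Lemma \ref{lem:arm} over the arms, we obtain for every $\delta>0$
\begin{equation}\label{eq:count}
\E\,\#\{t\le T: B_t\text{ holds and }\Delta_t\ge f(\delta)\}\le k\Bigl(\frac32+\frac L{\delta^2}\Bigr).
\end{equation}
When $f(\delta)\le\dmin$, this counts every positive term in Observation \ref{obs:oracle}. Each such term is at most $\dmax$.
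\end{proof}

We now compare constants. Theorems 1--4 of \cite{AGGN21} assert that $\Reg(T)$ is at most, respectively,
\begin{align}
&2\beta kC\bigl[\zeta(3)\lambda+3\sigma C\log T/\dmin\bigr],\tag{A1}\\
&4C\sqrt{6k\sigma T\log T}+2kC\zeta(3),\tag{A2}\\
&C(1+\lambda)(6kT^2\log T)^{1/3}+2k\lambda C\zeta(3),\tag{A3}\\
&\bigl[6\log T/f^{-1}(\dmin)^2+2\zeta(3)\bigr]k\dmax.\tag{A4}
\end{align}
The first three are stated under Property \ref{p:lip}, and the last under Property \ref{p:smooth}.

\begin{corollary}\label{cor:printed}
Under Property \ref{p:smooth}, \textup{(A4)} holds for all $T$. Under Property \ref{p:lip}, \textup{(A1)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta\ge3/4$ and $\dmax\le C\lambda$;
\item[(b)] $\beta=1$, $T\ge2$ and $\dmin\le C\sqrt{\log T}$;
\item[(c)] $\beta>1/4$ and $T$ is large enough in terms of $\beta$ and $\dmin/C$.
\end{enumerate}
If $\dmax\le C\lambda$ and $\beta<3/4$, then \textup{(A1)} holds with its factor $\beta$ replaced by $3/4$.
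\end{corollary}

The condition $\dmax\le C\lambda$ is automatic if rewards lie in $[0,1]$, or if $R_S(0)=0$ for all $S$.

\begin{proof}
For $T=1$, the bound $\Reg(1)\le\dmax$ suffices. For $T\ge2$ we have $L\le\frac92\log T$. Comparing Theorem \ref{thm:main} with (A4) and (A1) term by term, and using $\zeta(3)>1$, gives (A4), case (a) and the last assertion.

Next, \eqref{eq:lip} is at most the second term of (A1) whenever
\begin{equation}\label{eq:cond}
L+\tfrac32(\dmin/C)^2\le6\beta\log T.
\end{equation}
This gives (b). For (c), integrate Hoeffding's bound in Lemma \ref{lem:arm} without first weakening it:
\[
\sum_{n\ge1}\Prob(Z_n\ge\delta\sqrt n-b_T)
\le\int_0^\infty e^{-2\max(\delta\sqrt x-b_T,\,0)^2}dx
=\frac{b_T^2+\sqrt{\pi/2}\,b_T+1/2}{\delta^2}.
\]
So $L$ may be replaced by this numerator, which is $(\frac32+o(1))\log T$. Then \eqref{eq:cond} holds for large $T$ if $\beta>1/4$.
\end{proof}

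Because \eqref{eq:count} holds for every $\delta$, it can be integrated.

\begin{theorem}\label{thm:int}
Under Properties \ref{p:mono} and \ref{p:smooth},
\[
\Reg(T)\le\frac32k\dmax+\int_0^Tf\bigl(\sqrt{kL/s}\,\bigr)\,ds.
\]
Under Properties \ref{p:mono} and \ref{p:lip},
\[
\Reg(T)\le\frac32k\dmax+\min\Bigl\{2C\sqrt{kLT},\ \frac{2kC^2L}{\dmin}\Bigr\}.
\]
If also $\dmax\le C\lambda$, then \textup{(A2)} and \textup{(A3)} hold for every $\beta$.
\end{theorem}

The proof is in the appendix.

\section{Counterexamples}\label{sec:examples}

In both examples $\gamma=C=1$, every arm is always available, and all qualities are identically zero.

\subsection*{Large Gaps}
Take $k=2$ and $\beta=1$. Let $R_{\{1\}}\equiv M$, and let all other rewards be zero, so that $\dmin=\dmax=M$. The first round pulls both arms, whence $\Reg(T)\ge M$. For $T\ge2$ we have $\lambda\le\sqrt{6\log T}$. With $M=13\sqrt{\log T}$, the value of (A1) is
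\[
4\zeta(3)\lambda+\frac{12\log T}M\le\Bigl(4\sqrt6\,\zeta(3)+\frac{12}{13}\Bigr)\sqrt{\log T}<M.
\]
Hence the gap condition in Corollary \ref{cor:printed}(b) is sharp up to a constant factor. Letting $M\to\infty$ also refutes (A2) and (A3) for unrestricted gaps.

\subsection*{An Unreliable Oracle}
Fix $\beta<1/4$ and choose $k$ with $k-2>4\beta k$. Let $R_{\{1\}}\equiv1/2$, let $R_{\{i\}}(x)=\min\{x_i,1\}$ for $1<i<k$, and let all other rewards be zero. Rewards lie in $[0,1]$, and $\dmin=\dmax=1/2$. The oracle tosses a fresh coin with heads probability $\beta$. It returns a maximizer on heads and $\{k\}$ on tails.

Let $P$ count the rounds that pull a singleton $\{i\}$ with $1<i<k$. From round $2$ on, each head leads to such a pull or to $\{1\}$. The expected total reward is therefore $(\beta(T-1)-\E P)/2$, and the regret is $(\beta+\E P)/2$.

Suppose that $\{1\}$ is pulled in some round $t>T/2$. Then $b_t/\sqrt{N_{i,t}}\le1/2$ for all $1<i<k$, so $P\ge(k-2)(6\log(T/2)-1)$. If there is no such round, then $P$ is at least the number of heads in $(T/2,T]$, which exceeds $\beta T/4$ with probability tending to one. Consequently
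\[
\Reg(T)\ge\bigl(3(k-2)-o(1)\bigr)\log T.
\]
But (A1) equals $(12\beta k+o(1))\log T$, so it fails for all large $T$. Here a smaller $\beta$ delays exploration without reducing its cost.

\section{Related Work}\label{sec:related}

The smoothness assumptions, the oracle model and the optimism chain in our proof come from Chen, Wang and Yuan \cite{CWY13}; see also \cite{CWYW16}. Their proof is the closest earlier one. It introduces an auxiliary counter for each arm and charges each bad round to a smallest counter. It then compares the counters with a sampling threshold, and handles the well-sampled rounds on a joint two-sided confidence event. Their bounds also contain an integral over gap levels, and they obtain gap-free bounds for power-law $f$. Theorem \ref{thm:int} is a sleeping counterpart of those results.

The proof in \cite{AGGN21} uses a threshold to divide the rounds into three classes, with one lemma for each, and repeats the argument for bounded smoothness. Wang and Chen \cite{WC17} streamlined the charging for $1$-norm smoothness, keeping a confidence event and sampling thresholds. Zuo et al.\ \cite[Appendix H.3]{ZLJLC} carried that analysis to time-varying action sets, so the fact that such arguments survive changing availability is not new. Krishnamurthy's recent minimal analysis of single-pull optimism \cite{Kri25} also uses a joint confidence event and a threshold.

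The device in Lemma \ref{lem:arm} comes from ordinary bandits. Garivier and Capp\'e \cite[Section 6 and Lemma 7]{GC11} count an optimal arm's low indices by round and a suboptimal arm's high indices by sample size. Lattimore and Szepesv\'ari \cite[Chapter 8]{LS20} do the same, and the integral in Corollary \ref{cor:printed}(c) is essentially their Lemma 8.2.

Our contribution is to apply both counts to the \emph{same} arm, against its own mean, and to observe that this suffices for nonlinear rewards and sleeping arms. The proof then needs no counters, no choice of a least-sampled arm, no classification of arms as saturated, and no joint confidence event. It also improves the constant. The threshold analyses have leading constant $6$, which does not yield (A1) for any $\beta<1$ when $\sigma=1$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The logarithmic regret of CS-UCB follows from a count for one arm and a single chain of inequalities. For large horizons, the printed bound (A1) holds on every instance if $\beta>1/4$ and can fail if $\beta<1/4$. We have not decided the case $\beta=1/4$. The separation of arms relies on smoothness in the maximum norm. It would be interesting to find an equally short route to the sharper bounds known under $1$-norm smoothness \cite{WC17}.

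\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Theorem \ref{thm:int}]
For $x>0$, let $m(x)=\E\,\#\{t\le T:B_t\text{ holds and }\Delta_t\ge x\}$. By Observation \ref{obs:oracle},
\[
\Reg(T)\le\int_0^{\dmax}m(x)\,dx\le\frac32k\dmax+\int_0^\infty\max\{m(x)-3k/2,\,0\}\,dx.
\]
The last integral is the area of the set of pairs $(x,s)$ with $x>0$ and $0<s<m(x)-3k/2$. Such a pair has $s<T$. By \eqref{eq:count} with $\delta=\sqrt{kL/s}$, it also has $x<f(\sqrt{kL/s})$. This proves the first bound. For $f(x)=Cx$, the integral in that bound equals $2C\sqrt{kLT}$.

Since $m$ is constant on $(0,\dmin]$, in the Lipschitz case \eqref{eq:count} also gives
\[
m(x)-3k/2\le\frac{kC^2L}{\max\{x,\dmin\}^2}.
\]
The right side has integral $2kC^2L/\dmin$, which completes the second bound.

Finally, assume $\dmax\le C\lambda$. For $T=1$, the bound $\Reg(1)\le C$ implies (A2) and (A3). For $T\ge2$, put $a=6k\log T$. Then $kL\le a$ and $\lambda\le\sqrt{6\log T}$, and we have the two bounds
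\[
\Reg(T)\le C\lambda T,\qquad\Reg(T)\le\tfrac32kC\lambda+2C\sqrt{aT}.
\]
If $k>T$, the first is at most $C\sqrt{aT}$. If $k\le T$, the second is at most $\frac72C\sqrt{aT}$. As $\sigma\ge1$, this proves (A2). If $a>T$, the first is at most $C\lambda(aT^2)^{1/3}$. If $a\le T$, then $2\sqrt{aT}\le(1+\lambda)(aT^2)^{1/3}$, and the second is at most (A3).
\end{proof}

\end{document}
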